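# Inverse Learning Curve Theory: Every Power Law Hides a Zipf Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter showed that memorizing independent Zipf-distributed facts produces a power-law learning curve, and left open whether this mechanism has any validity outside his toy model. We prove a converse. Take any prior over classification tasks, with arbitrary features and possibly noisy labels. Suppose that on almost every run the optimal learner has time-averaged excess log-loss $n^{-\beta+o(1)}$, where $0<\beta<1$, and put $\alpha=\beta/(1-\beta)$. Then the task can be rewritten, without loss, as a sequence of exactly independent fair bits that behave like the facts of the toy model. The first $k$ bits suffice for test error $k^{-\alpha+o(1)}$. Almost all of them can be read off from any predictor with polynomially smaller error, however it was trained, and almost all are learned from $k^{1+\alpha+o(1)}$ examples. Conversely, such bits force the exponent $\beta$. It follows that the exponent classifies these learning problems up to isomorphism. For $\beta\le\frac12$, examples of the problem and of the toy model can replace each other with no loss in the exponent. For expected error, the threshold $\frac12$ is sharp.

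## 1 Introduction

**Power laws and their explanations.** The test error of large models falls like $n^{-\beta}$ in the number $n$ of training examples, usually with $\beta<\frac12$ [KMH+20]. Several mechanisms produce such curves: smooth functions on a data manifold [SK22], power-law kernel spectra [BCP20], and a long tail of things to memorize [Hut21]. Each of these theories fixes a model and derives its curve. We assume the curve and ask what the problem must look like.

**The Zipf explanation.** In the toy model of [Hut21], feature $i\in\mathbb N$ has probability $\theta_i\propto i^{-(1+\alpha)}$ and carries a label unrelated to all other labels. Label $i$ is learned after about $1/\theta_i$ examples, which gives $\beta=\alpha/(1+\alpha)$. Hutter believes that this isolates a real cause of scaling laws. He leaves open whether the relation between the exponents is an artifact, and whether anything survives for continuous features and generalizing algorithms.

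Michaud et al. [MLGT23] conjecture that natural problems do decompose into discrete pieces of knowledge, which are learned in a fixed order and determine the loss. This is their *quantization hypothesis*. On the other hand, [BAG26] observe scaling laws on data with no visible power law.

**Theory: Facts and information.** The toy model is also Dębowski's Santa Fe process [Dęb11], and we borrow his word *fact* for a persistent fair bit. He bounds the number of inferable facts from above by mutual information. He also shows that a process with non-atomic invariant $\sigma$-field has independent facts that are learned eventually, with no rate (see [Dęb18] for both). In [Dęb25] he derives scaling laws from an assumed decomposition into facts, and asks for intrinsic conditions that could replace this assumption.

**Theory: Bits and exponents.** Optimal cumulative log-loss is governed by the number of bits needed to approximate the task [HO97, YB99, JV24]. This already gives the relation $\beta=\alpha/(1+\alpha)$ between the data exponent and the description-length exponent, and we do not claim it as new.

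Counting bits does not produce facts, however. In a generic compressed description, a slight change of the task changes half of the bits, so a learner who is nearly right may know none of them. More generally, mutual information need not be extractable as common bits [GK73]. Redundant descriptions can be stable, but their bits are dependent. The difficulty is to obtain independence, completeness and stability at once.

**This work.** We show that all three can always be obtained, at the exponents of the toy model. A problem has a power-law learning curve *if and only if* it decomposes into facts (Theorem 1). The same facts serve all learners: a fixed probe recovers them from any sufficiently accurate predictor, for instance a trained neural network.

Two problems with the same exponent are therefore isomorphic (Theorem 8), in analogy with Ornstein's theorem that Bernoulli shifts of equal entropy are isomorphic [Orn70]. The correspondence with the toy model loses nothing in the exponent if $\beta\le\frac12$, the range that motivated [Hut21]. Above $\frac12$ it can lose, in expected error (Theorems 6 and 7).

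**Contents.** Section 2 defines learning problems and their exponents. Section 3 states the main theorem and proves its easy direction. Section 4 builds a stable but redundant code for the task, and Section 5 makes it independent. Section 6 derives the isomorphism results, and Section 7 discusses limitations. Appendices A–C contain the remaining proofs, and Appendix D lists notation.

## 2 Setup

**Learning problems.** Features $x$ lie in a standard Borel space and have a fixed distribution $\mu$. Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A *predictor* is a conditional distribution $g(y|x)$. Let $\mathcal H$ be the set of all predictors, with the Hellinger distance
$$d(g,g')^2:=\int\sum_y\Big(\sqrt{g(y|x)}-\sqrt{g'(y|x)}\Big)^2d\mu(x).$$
We identify predictors at distance $0$ and use jointly measurable versions. The map $g\mapsto\sqrt g$ embeds $\mathcal H$ isometrically in a separable Hilbert space. Also $d^2\le2$, and $d^2$ is convex in each argument.

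A *learning problem* consists of $\mu$ and a prior $w$ on $\mathcal H$. A *run* draws a *task* $h\sim w$ and then i.i.d. examples $x_t\sim\mu$, $y_t\sim h(\cdot|x_t)$. The first $n$ examples form $\mathcal D_n$. We write $\mathbb P$ for the law of the run and $\mathbb P_h$ for its law given $h$. Random deterministic classifiers, Gaussian process classifiers and random networks are all special cases.

**Error and regret.** The test error of a predictor $q$ is its excess log-loss
$$\mathsf{Err}(q):=\int \mathrm{KL}\big(h(\cdot|x)\,\|\,q(\cdot|x)\big)\,d\mu(x)\ \ge\ d(h,q)^2 .$$
Put $g(\mathcal D_n):=\prod_{t\le n}g(y_t|x_t)$. A learner that gives the labels probability $Q(\mathcal D_n)$, conditionally on the features, has *regret* $\ln[h(\mathcal D_n)/Q(\mathcal D_n)]$. The Bayes learner $\xi(\mathcal D_n):=\int g(\mathcal D_n)\,dw(g)$ has regret
$$R_n:=\ln\frac{h(\mathcal D_n)}{\xi(\mathcal D_n)} .$$
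Since $\mathbb E[Q/\xi]\le1$, any given learner almost surely beats $R_n$ by $2\ln n$ only finitely often [Bar85]. So $R_n/n$ is the optimal time-averaged learning curve of a single run.

**Exponent.** Throughout, $0<\beta<1$ and $\alpha:=\beta/(1-\beta)$, so that $(1+\alpha)(1-\beta)=1$. A problem *has exponent* $\beta$ if
$$R_n/n=n^{-\beta+o(1)}\quad\text{almost surely.}$$
The exponent is *strong* if, for every $\varepsilon>0$, the probability that $R_n\notin[n^{1-\beta-\varepsilon},n^{1-\beta+\varepsilon}]$ decays faster than every power of $n$.

**The toy model.** Let $\mu(i)=\theta_i\propto i^{-(1+\alpha)}$ on $\mathbb N$, and give each feature a fixed label chosen by a fair coin. Then $R_n$ is $\ln2$ times the number of distinct features seen, which is the cumulative error studied in [Hut21]. This problem has strong exponent $\beta$ (Appendix C).

**Why single runs.** A power law for $\mathbb E R_n$ alone can be an artifact of averaging over tasks. Let $\mu$ be uniform on $[0,1]$, draw $j$ with probability proportional to $2^{-j\beta}$, and label $2^j$ equal cells by coin flips. Then $\mathbb ER_n\asymp\sum_j2^{-j\beta}\min\{2^j,n\}\asymp n^{1-\beta}$. But the prior is countably supported, so every run has bounded regret and there is no infinite sequence of facts.

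## 3 Power Laws and Facts

We write $\mathrm{Ham}$ for Hamming distance.

**Theorem 1 (Power laws are equivalent to facts).** *A learning problem has exponent $\beta$ if and only if there are measurable bits $Z_i=Z_i(h)$, $i\in\mathbb N$, with the following properties.*

- **(I) Independence.** *Under the prior, the $Z_i$ are independent and fair.*
- **(S) Sufficiency.** *There are predictors $q[z]$, indexed by finite binary strings, such that almost surely*
$$\mathsf{Err}(q[Z_{1:k}])\le k^{-\alpha+o(1)}.$$
- **(N) Necessity.** *There are probes $\Pi_k:\mathcal H\to\{0,1\}^k$ such that almost surely, for every $\varepsilon>0$,*
$$\sup\big\{\mathrm{Ham}(\Pi_k(q),Z_{1:k})\ :\ q\in\mathcal H,\ \mathsf{Err}(q)\le k^{-\alpha-\varepsilon}\big\}=o(k).$$
- **(L) Learnability.** *There are estimates $\hat Z^n_i$, computed from $\mathcal D_n$, such that almost surely, uniformly in $k$,*
$$\tfrac1k\,\mathrm{Ham}(\hat Z^n_{1:k},Z_{1:k})\le n^{o(1)}\sqrt{k^{1+\alpha}/n}.$$

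*If the exponent is strong, the facts can be chosen so that (S) and (L) also hold in expectation.*

**Interpretation.** By (S) the facts determine the task, so they are a change of coordinates. The supremum in (N) runs over all predictors, including those built with knowledge of the task and the probe. The square root in (L) is proportional to $(n\theta_k)^{-1/2}$, the accuracy one expects for a quantity observed with Zipf frequency $\theta_k$.

The facts are essentially unique in the following sense. If $Z$ and $Z^*$ both satisfy the theorem, then composing (S) with (N) recovers all but $o(k)$ of $Z^*_{1:k}$ from the first $k^{1+\varepsilon}$ bits of $Z$.

**Two standard tools.** The first is a change of measure. Let $\mathbb P_\xi$ be the marginal law of $\mathcal D_n$. For every task $h$ and every event $E$, which may depend on $h$,
$$\mathbb P_h[E,\ R_n\le u]\le e^u\,\mathbb P_\xi[E].\tag{1}$$
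The second is a two-part code bound, proved in Appendix A. For $0<\delta\le\frac12$ put $g^{(\delta)}:=(1-\delta)g+\delta/|\mathcal Y|$.

**Lemma 2.** *(a) $\mathsf{Err}(g^{(\delta)})\le11\ln(|\mathcal Y|/\delta)\,(d(h,g)^2+2\delta)$.*

*(b) Let $n\ge2$, let $V$ be a finite-valued function of $h$, let $g[v]$ be predictors, and let $\omega(v)$ be probability weights. Except with probability $2e^{-\ln^2n}$, both $R_n$ and the regret of $Q:=\sum_v\omega(v)\,g[v]^{(1/n)}(\mathcal D_n)$ are at most*
$$\ln\frac1{\omega(V)}+C\ln n\,\big(n\,d(h,g[V])^2+\ln^2n\big),$$
*where $C$ depends only on $|\mathcal Y|$. The bound for $Q$ remains valid if $\omega$ is random.*

**Facts imply the power law.** Apply Lemma 2(b) with $V=Z_{1:k}$, $k=\lceil n^{1-\beta}\rceil$ and uniform weights. By (S) and Borel–Cantelli, $R_n\le n^{1-\beta+o(1)}$.

For the lower bound take $k=\lfloor n^{1-\beta-\varepsilon}\rfloor$ with $\varepsilon$ small, and let $E$ be the event $\mathrm{Ham}(\hat Z^n_{1:k},Z_{1:k})\le k/4$. Average (1) over $h$. On the right-hand side, task and data are then independent, so (I) and Hoeffding's inequality give
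$$\mathbb P[E,\ R_n\le k/16]\le e^{k/16}e^{-k/8}.$$
This is summable in $n$, and $E$ holds eventually by (L). Hence $R_n>k/16$ eventually. This proves the "if" part of Theorem 1. ∎

The same arguments show that the exponents cannot be improved.

**Corollary 3.** *Let the problem have exponent $\beta$.*

*(a) For any $k$-bit functions $V_k$ of the task and any predictors $g_k[v]$, almost surely $\mathsf{Err}(g_k[V_k])\ge k^{-\alpha-o(1)}$.*

*(b) If $k=\lceil n^{1-\beta+\varepsilon}\rceil$, every estimate of $Z_{1:k}$ from $\mathcal D_n$ almost surely errs on a fraction at least $\frac12-o(1)$ of the bits.*

*Proof.* For (a), use Lemma 2(b) with $n=\lceil k^{(1+\alpha)(1+\varepsilon)}\rceil$. It gives $k^{1+\varepsilon-o(1)}\le n^{1+o(1)}d(h,g_k[V_k])^2$, and we let $\varepsilon\to0$. For (b), by (1) the probability that the error fraction is below $\frac12-\eta$ while $R_n\le n^{1-\beta+\varepsilon/2}$ is at most $\exp(n^{1-\beta+\varepsilon/2}-2\eta^2k)$. This is summable. ∎

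## 4 A Stable Redundant Code

In this section and the next, the problem has exponent $\beta$. We first construct bits $B$ that have the analogues of (S), (N) and (L), but are dependent.

**Rare events.** A sequence of events, indexed by integers or by powers of two, is *rare* if almost surely only finitely many of them occur. When the exponent is strong, *rare* instead means that the probabilities decay faster than every power of the index. Both cases are proved together. Events at *level* $\ell$ are regarded as indexed by $2^\ell$.

**Slack.** There is a deterministic $\lambda(n)=n^{o(1)}$ such that
$$n^{1-\beta}/\lambda(n)\le R_n\le\lambda(n)\,n^{1-\beta}\quad\text{outside rare events.}\tag{2}$$
Indeed, choose $n_1<n_2<\dots$ so that the inequalities with $n^{1/j}$ in place of $\lambda(n)$ fail for some $n\ge n_j$ with probability at most $2^{-j}$. In the strong case, require failure probability at most $n^{-j}$ for each $n\ge n_j$. Put $\lambda(n)=n^{1/j}$ on $[n_j,n_{j+1})$.

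By enlarging $\lambda$, we may assume that $\lambda(n)\ge2+\ln n$ and that $\ln\lambda$ is concave and increasing in $\ln n$. Then $\lambda(n^a)\le\lambda(n)^a$ for $a\ge1$. A sequence is *moderate* if it is at most $\lambda^{O(1)}$. It is *tiny* if it is eventually below $\lambda^{-C}$ for every $C$. The notions rare, moderate and tiny are unaffected by polynomial changes of the index.

For a random binary sequence $B$ and a finite string $b$, write $P(b)$ for the probability that $B$ starts with $b$, and put $J(b):=-\log_2P(b)$.

**Proposition 4.** *There are a binary sequence $B=B(h)$ and integers $N_\ell\ge2^\ell$, with $N_\ell/2^\ell$ moderate, such that the following hold for $B^\ell:=B_{1:N_\ell}$.*

- **(B1)** *Outside rare events, a predictor $g$ computed from $B_{1:2^\ell}$ satisfies $d(h,g)^2\le2^{-\alpha\ell+o(\ell)}$.*
- **(B2)** *Outside rare events, $J(B^\ell)\ge2^{\ell+1}$.*
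- **(B3)** *For $n$ a power of two, there are estimates $\hat B^{\ell,n}$ computed from $\mathcal D_n$ with*
$$\mathbb E\,\mathrm{Ham}(\hat B^{\ell,n},B^\ell)\le e_{\ell,n}:=2^{\ell+o(\ell)}\log_2^2(2n)\sqrt{2^{\ell(1+\alpha)}/n},$$
*where $o(\ell)$ does not depend on $n$.*
- **(B4)** *There are maps $\tilde B^\ell:\mathcal H\to\{0,1\}^{N_\ell}$ and a tiny sequence $\zeta_k$ with the following property. Almost surely, for every $\varepsilon>0$ and all large $k$, we have $\mathrm{Ham}(\tilde B^\ell(q),B^\ell)\le\zeta_kk$ whenever $2^\ell\le2k$ and $d(h,q)^2\le k^{-\alpha-\varepsilon}$.*

The proof fills the rest of this section. The code has one segment for each sufficiently large power of two $m$. Put
$$\kappa_m:=\lambda(m)m^{1-\beta},\qquad r_m:=\sqrt{2\kappa_m/m},\qquad\rho_m:=40r_m,\qquad M_m:=\lceil1000\kappa_m\rceil .$$
We drop the index $m$ when it is clear.

**A net of tasks.** Let $\xi_t$ be the Bayes predictor after $t$ examples, and let $\bar\xi_m:=\frac1m\sum_{t<m}\xi_t$. Given $h$ and $\mathcal D_t$, the mean of $\sqrt{\xi_t/h}$ at the next example is $1-\frac12d(h,\xi_t)^2$. Therefore
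$$\mathbb E_h\exp\Big(\tfrac12\sum_{t<m}d(h,\xi_t)^2-\tfrac12R_m\Big)\le1 .$$
By convexity and Markov's inequality, $\mathbb P_h[R_m\le\kappa,\ d(h,\bar\xi_m)>r]\le e^{-\kappa/2}$. Define
$$G_m:=\big\{h:\ \mathbb P_h[R_m\le\kappa,\ d(h,\bar\xi_m)\le r]\ge0.9\big\}.$$
The events $\{h\notin G_m\}$ are rare. This follows from (2) by dominated convergence, or by Markov's inequality in the strong case.

For $h\in G_m$, (1) gives $\mathbb P_\xi[d(h,\bar\xi_m)\le r]\ge0.9e^{-\kappa}$. These events are disjoint for tasks more than $2r$ apart. So $G_m$ has a $2r$-net $\mathcal N_m$ with at most $2e^\kappa$ points.

We also need a more reliable estimate. Compute $\bar\xi_m$ on each of $\lceil4\ln m\rceil$ independent batches. Let $\hat g_m$ be the first result that is within $2r$ of more than half of the results, or the first result if there is none. By Hoeffding's inequality,
$$\mathbb P_h[d(h,\hat g_m)>3r_m]\le1/m\qquad(h\in G_m).\tag{3}$$

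**A Lipschitz sketch.** On $\mathbb R^M$ use the norm $|v|^2:=\frac1M\sum_jv_j^2$. We claim that there is a map $f:\mathcal H\to[0,1]^M$ with
$$\begin{aligned}|f(g)-f(g')|&\le d(g,g')/\rho&&\text{for all }g,g'\in\mathcal H,\\ |f(g)-f(g')|&\ge0.4&&\text{for }g,g'\in\mathcal N\text{ with }d(g,g')\ge2\rho.\end{aligned}\tag{4}$$
The construction combines the Fourier features and random thresholds of [RL09] with the extension argument of [JL84].

Take independent standard Gaussian vectors $\Gamma_j$ in the span of $\{\sqrt g:g\in\mathcal N\}$ and independent uniform phases $\varphi_j$. For $g\in\mathcal N$ put
$$f_j(g):=\tfrac12+\tfrac12\cos\big(\langle\Gamma_j,\sqrt g\rangle/\rho+\varphi_j\big).$$
For a given pair of net points, the first inequality in (4) fails with probability at most $\mathbb P[\chi^2_M>4M]\le e^{-M/2}$. Moreover $\mathbb E(f_j(g)-f_j(g'))^2=\frac14(1-e^{-d(g,g')^2/2\rho^2})$, which is at least $0.216$ if $d(g,g')\ge2\rho$. By Hoeffding's inequality, the second fails with probability at most $e^{-M/160}$. There are at most $4e^{2\kappa}$ pairs, so some outcome works on all of $\mathcal N$.

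Kirszbraun's theorem says that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Extend $f$ and clip its coordinates to $[0,1]$. This proves (4).

**Smoothing and rounding.** The sketch $f(h)$ need not be estimable at rate $n^{-1/2}$, so we replace it by the mean of a statistic. Since $\lambda(m)=m^{o(1)}$, there are powers of two $m'=m^{1+o(1)}$ such that $m/m'$ is tiny. Put
$$\bar f(h):=\mathbb E_h f(\hat g_{m'}).$$
By (3) and (4),
$$|\bar f(h)-f(h)|\le\eta_m^2:=3r_{m'}/\rho_m+1/m'\qquad(h\in G_{m'}).\tag{5}$$
For large $m$ we have $(m/m')^\beta\le(r_{m'}/r_m)^2\le\lambda(m)(m/m')^\beta$. So $\eta_m$ is tiny, but still $\eta_m=m^{-o(1)}$.

Segment $m$ consists of the $M_m$ bits $[\![\tau_j<\bar f_j(h)]\!]$, where all thresholds $\tau_j$ are independent and uniform on $[0,1]$. Let $B$ be the concatenation of the segments. The total length $S_m$ up to segment $m$ satisfies $m^{1-\beta}\le S_m=O(\kappa_m)$. We show that (B1)–(B4) hold for almost every choice of thresholds, and then fix one such choice.

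**Proof of (B1).** Decode segment $m$ by the net point $g$ whose sketch $f(g)$ is closest to it. Let $h\in G_m\cap G_{m'}$, and let $g_0\in\mathcal N$ be within $2r$ of $h$. For large $m$, (4) and (5) give $|\bar f(h)-f(g_0)|\le0.1$. They also give $|\bar f(h)-f(g)|\ge0.3$ for net points with $d(g,g_0)\ge2\rho$.

For such a $g$, take the squared distance from the segment to $f(g)$ minus that to $f(g_0)$. This is an average of $M$ independent terms in $[-1,1]$, and its mean is at least $0.08$. By Hoeffding's inequality and a union bound, the decoded point satisfies
$$d(h,g)\le82r_m,\tag{6}$$
except with probability $2e^{\kappa-0.0032M}\le e^{-\kappa}$ over the thresholds.

By Markov's inequality and Borel–Cantelli, for almost all thresholds the failing tasks in $G_m\cap G_{m'}$ eventually have prior mass at most $e^{-\kappa_m/2}$. So (6) holds outside rare events. The largest $m$ with $S_m\le2^\ell$ is $2^{\ell(1+\alpha)+o(\ell)}$, which gives (B1).

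**Proof of (B2).** Write $\lambda=\lambda(m)$. Apply Lemma 2(b) with $V=B_{1:S_m}$, weights $P$, the decoder above, and $n=\lfloor m\lambda^{-4/\beta}\rfloor$. By (2) and (6), outside rare events,
$$n^{1-\beta}/\lambda\le R_n\le J(B_{1:S_m})+O(\lambda^2nm^{-\beta}+\lambda^3).$$
Since $nm^{-\beta}\le n^{1-\beta}\lambda^{-4}$, this gives $J(B_{1:S_m})\ge m^{1-\beta}\lambda^{-4/\beta}$ for large $m$. Let $m_\ell$ be the first scale at which this lower bound reaches $2^{\ell+1}$, and put $N_\ell:=S_{m_\ell}$. Both $m_\ell/2^{\ell(1+\alpha)}$ and $N_\ell/2^\ell$ are moderate, and they do not depend on the thresholds.

**Proof of (B3).** Each $\bar f_j(h)$ is the mean of a $[0,1]$-valued statistic of $m'':=m'\lceil4\ln m'\rceil=m^{1+o(1)}$ examples. Averaging it over disjoint batches of $\mathcal D_n$ gives mean absolute error at most $\sqrt{m''/n}$. If $n<m''$, any value in $[0,1]$ does so.

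Compare this estimate with $\tau_j$. Averaged over $\tau_j$, the probability of a wrong bit equals the mean absolute error. So, averaged over the thresholds, the expected number of wrong bits in $B^\ell$ is at most $2^{\ell+o(\ell)}\sqrt{2^{\ell(1+\alpha)}/n}$. Divide by this bound and sum over $\ell$ and powers of two $n$ with weights $(\ell\log_22n)^{-2}$. The sum has finite mean, so it is finite for almost all thresholds. This gives (B3).

**Proof of (B4).** Let $\tilde B^\ell(q)$ consist of the bits $[\![\tau_j<f_j(q)]\!]$ of the segments $m\le m_\ell$. Call a coordinate of segment $m$ *critical* if $|\tau_j-\bar f_j(h)|\le\eta_m$. We have $\eta_mM_m=m^{1-\beta+o(1)}$. By Chernoff's bound, Borel–Cantelli and Fubini, for almost all thresholds and tasks, each large segment has at most $3\eta_mM_m$ critical coordinates. This statement does not involve $q$.

Now let $\sqrt k\le m\le m_\ell$, with $2^\ell\le2k$ and $k$ large. Then $\rho_m\ge k^{-\alpha/2-o(1)}$, so $d(h,q)/\rho_m\le k^{-\varepsilon/2+o(1)}\le\eta_m^2$. By (4) and (5), $|f(q)-\bar f(h)|\le2\eta_m^2$. Hence at most $4\eta_m^2M_m$ coordinates differ by more than $\eta_m$.

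Every wrong bit belongs to one of these coordinates or to a critical one. So segment $m$ has at most $7\eta_mM_m$ wrong bits. The segments with $m<\sqrt k$ have total length at most $k^{1/2+o(1)}$. The total is a tiny multiple of $k$. ∎

## 5 Independent Facts

We now remove the redundancy of $B$ while keeping its stability. The following lemma holds for any binary source. Its proof is in Appendix B.

**Lemma 5 (Stable whitening).** *Let $B$ be a random binary sequence whose law has no atoms. For large $\ell$, let $N_\ell\in[2^\ell,4^\ell]$ and $s_\ell\in[2^\ell,\frac32 2^\ell]$ be integers, and put $k_\ell:=s_\ell+\ell^2$ and $B^\ell:=B_{1:N_\ell}$. There is a function $Z$ of $B$ consisting of independent fair bits, and there are sets $\Omega_\ell\subseteq\{0,1\}^{N_\ell}$, such that the following hold for large $\ell$.*

- **(W1)** $\mathbb P[J(B^\ell)\ge2^{\ell+1},\ B^\ell\notin\Omega_\ell]\le2^{-\ell^2/3}$.
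- **(W2)** *On the event $B^\ell\in\Omega_\ell$, almost surely $Z_{1:k_\ell}$ is a function of $B^\ell$, and $B_{1:2^\ell}$ is a function of $Z_{1:k_\ell}$.*
- **(W3)** *For $b,b'\in\Omega_\ell$, the corresponding values of block $\ell$, meaning $Z_{k_{\ell-1}+1:k_\ell}$, differ in at most $\Lambda_\ell(b)\,\mathrm{Ham}(b,b')$ places, where*
$$\Lambda_\ell(b):=4\ell^6\Big(1+\sum_{0\le t<N_\ell}\frac1{\max\{1,\,|J(b_{1:t})-s_\ell|\}}\Big).$$

**Choice of block boundaries.** We apply the lemma to the code of Proposition 4, whose law has no atoms by (B2). Draw each $s_\ell$ uniformly from its range. Summing a harmonic series shows that, for every $b$, the mean of $\Lambda_\ell(b)$ is at most a moderate number $a_\ell=O(\ell^7N_\ell/2^\ell)$.

Put $Y_{\ell,n}:=\Lambda_\ell(B^\ell)\,\mathrm{Ham}(\hat B^{\ell,n},B^\ell)$. By (B3), with $n$ running over powers of two,
$$\Xi:=\sum_\ell\frac1{\ell^2a_\ell}\Big(\Lambda_\ell(B^\ell)+\sum_n\frac{Y_{\ell,n}}{e_{\ell,n}\log_2^2(2n)}\Big)$$
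has finite mean. Fix values $s_\ell$ for which its mean over runs is finite. Then
$$\Lambda_\ell(B^\ell)\le\Xi\,\ell^2a_\ell,\qquad Y_{\ell,n}\le\Xi\,n^{o(1)}\,2^\ell\sqrt{2^{\ell(1+\alpha)}/n}\quad\text{uniformly for }2^\ell\le2n.\tag{7}$$
Let $Z$ be the resulting sequence. It satisfies (I).

**Decoding.** Call level $\ell$ *fine* if $B^\ell\in\Omega_\ell$. By (B2) and (W1), levels are fine outside rare events. Given any guess $c$ for $B^\ell$, replace it by a nearest point of $\Omega_\ell$ and output the facts of that point. On a fine level, that point is within $2\,\mathrm{Ham}(c,B^\ell)$ of $B^\ell$. By (W3),
$$\text{the number of errors in block }\ell\text{ is at most }2\Lambda_\ell(B^\ell)\,\mathrm{Ham}(c,B^\ell).\tag{8}$$

**Proof of (S).** Take the largest $\ell$ with $k_\ell\le k$, so that $2^\ell\ge k/4$ for large $k$. By (W2) and (B1), outside rare events $Z_{1:k}$ yields a predictor $g$ with $d(h,g)^2\le k^{-\alpha+o(1)}$. Put $q[Z_{1:k}]:=g^{(\delta)}$ with $\delta=k^{-\alpha}/2$, and apply Lemma 2(a). The error never exceeds $\ln(|\mathcal Y|/\delta)$, so in the strong case the bound also holds in expectation.

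**Proof of (N).** Only blocks with $2^\ell\le2k$ meet the first $k$ facts. The probe outputs zeros on blocks with $2^\ell<\sqrt k$, and decodes $\tilde B^\ell(q)$ on the others. By (B4), (7) and (8), for large $k$ it makes at most
$$O(\sqrt k)+2\,\Xi\,\zeta_kk\sum_{2^\ell\le2k}\ell^2a_\ell$$
errors, for all admissible $q$ at once. The sum is moderate and $\zeta_k$ is tiny, so this is $o(k)$.

**Proof of (L).** By discarding at most half of the data, we may assume that $n$ is a power of two. The claim is trivial for $k>n$.

Choose $\ell_n\to\infty$ with $\ell_n=o(\log n)$, and let $F_n$ be the event that all levels $\ell\ge\ell_n$ are fine. Almost surely $F_n$ holds eventually. In the strong case we can choose $\ell_n$ so that also $\mathbb P[F_n^c]\le1/n$ for large $n$.

Estimate the first $k_{\ell_n}=n^{o(1)}$ facts by decoding $\hat B^{\ell_n,n}$, and each later block $\ell$ by decoding $\hat B^{\ell,n}$. On $F_n$, the first part is exactly right unless $Y_{\ell_n,n}\ge1$. So on $F_n$, by (7) and (8),
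$$\mathrm{Ham}(\hat Z^n_{1:k},Z_{1:k})\le k_{\ell_n}Y_{\ell_n,n}+2\sum_{\ell>\ell_n,\ 2^\ell\le2k}Y_{\ell,n}\le\Xi\,n^{o(1)}\,k\sqrt{k^{1+\alpha}/n}.$$
Since $\mathbb E\Xi<\infty$, this proves (L) almost surely. In the strong case it also proves (L) in expectation, because $F_n^c$ contributes at most $k/n$ errors. This completes the proof of Theorem 1. ∎

## 6 Isomorphisms Between Learning Problems

By (S), the map $h\mapsto Z$ is injective on a Borel set of full measure. An injective Borel map between standard Borel spaces has a Borel image and inverse (Lusin–Souslin). So, up to null sets, we have a prior-preserving bijection between tasks of the given problem and labellings $i\mapsto Z_i$ of the toy model. We now ask what data from one side teach about the other.

**Theorem 6 (Transfer).** *Let a problem have exponent $\beta$, and pair it with the toy model as above.*

*(a) From $n$ toy examples, one can predict the original task with test error at most $n^{-\beta+o(1)}$.*

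*(b) From $n$ original examples, one can predict the toy labels with 0-1 error at most $n^{-\min\{\beta,1/2\}+o(1)}$.*

*Both statements hold almost surely, and in expectation if the exponent is strong.*

*Proof.* (a) Let $k=\lfloor(n/\ln^2n)^{1-\beta}\rfloor$. All features $i\le k$ are seen, except with probability at most $ke^{-n\theta_k}=e^{-\Omega(\ln^2n)}$. Predict with $q[Z_{1:k}]$ if they are seen, and uniformly otherwise.

(b) Group the features into ranges $(k/2,k]$, with $k$ a power of two. By (L),
$$\sum_i\theta_i[\![\hat Z_i^n\ne Z_i]\!]\le n^{o(1)}\sum_kk^{-\alpha}\min\big\{1,\sqrt{k^{1+\alpha}/n}\big\}.$$
The terms with $k>n^{1-\beta}$ sum to $O(n^{-\beta})$. The others equal $k^{(1-\alpha)/2}n^{-1/2}$. They sum to $O(n^{-\beta}\log n)$ if $\alpha\le1$, and to $O(n^{-1/2})$ if $\alpha>1$. ∎

**The threshold $\frac12$.** Consider the noisy toy model of [Hut21, App. C]. Feature $i$ has probability $\theta_i$, and each of its labels is $1$ with probability $\gamma_i$. We take the $\gamma_i$ independent and uniform on $[0,1]$. Appendix C proves the following.

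**Theorem 7 (Sharpness).** *The noisy toy model has strong exponent $\beta$. There is $c_\alpha>0$ such that, for all independent fair bits $Z_i(h)$, all estimators, and all $k,n$ with $k^{1+\alpha}\le n$,*
$$\mathbb E\,\tfrac1k\mathrm{Ham}(\hat Z^n_{1:k},Z_{1:k})\ge c_\alpha\sqrt{k^{1+\alpha}/n}.$$

So in expectation, (L) is optimal over its whole range. The case $k=1$ shows that the expected error in Theorem 6(b) is at least $\theta_1c_\alpha n^{-1/2}$ for every choice of facts. Transfer at the rate $n^{-\beta}$ therefore fails in expectation for every $\beta>\frac12$.

**Classification.** A weaker form of transfer holds for all exponents and between any two problems. Take two problems with exponents in $(0,1)$ and Bayes regrets $R_n$ and $R'_n$. Call them *isomorphic* if there is a prior-preserving measurable bijection $h\leftrightarrow h'$, up to null sets, with the following property. For every $\varepsilon>0$, some learner pretrained on $n':=\lceil n^{1+\varepsilon}\rceil$ examples of $h$ has regret at most $R'_n/2$ on $n$ examples of $h'$, almost surely for all large $n$. The same must hold with the roles exchanged.

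**Theorem 8 (The exponent is a complete invariant).** *Two problems with exponents $\beta,\beta'\in(0,1)$ are isomorphic if and only if $\beta=\beta'$. In that case, for $0<\varepsilon<3/\alpha$, pretraining reduces the regret to at most $n^{1-\beta-\beta\varepsilon/3+o(1)}$.*

*Proof.* Let $\beta=\beta'$, and match tasks that have the same facts. Extra examples can be discarded, so we may assume $\varepsilon<3/\alpha$. Put $k=\lceil n^{(1-\beta)(1+\varepsilon/3)}\rceil$. Give a string at distance $j$ from $\hat Z^{n'}_{1:k}$ the weight $[(k+1)\binom kj]^{-1}$.

Apply Lemma 2(b) in the second problem, with $V=Z_{1:k}$ and the predictors from (S). We have $\ln(1/\omega(V))\le(j+1)\ln(k+1)$, where $j\le kn^{-\varepsilon/3+o(1)}$ by (L). Both $kn^{-\varepsilon/3}$ and $nk^{-\alpha}$ are of order $n^{1-\beta-\beta\varepsilon/3}$, which proves the regret bound.

Conversely, let $Q(\mathcal D'_n|\mathcal D_{n'})$ be the pretrained learner. Integrating out the task gives
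$$\mathbb E\,\frac{\xi(\mathcal D_{n'})\,Q(\mathcal D'_n|\mathcal D_{n'})}{h(\mathcal D_{n'})\,\xi'(\mathcal D'_n)}\le1 .$$
The logarithm of this ratio is $R'_n-R_{n'}$ minus the regret of $Q$. By Markov's inequality and Borel–Cantelli, $R'_n/2\le R_{n'}+2\ln n$ eventually. Hence $1-\beta'\le(1+\varepsilon)(1-\beta)$ for every $\varepsilon>0$. By symmetry, $\beta=\beta'$. ∎

## 7 Discussion

**Summary.** At the level of exponents, the toy model of [Hut21] is a normal form for classification problems whose optimal single-run learning curve is a power law with $\beta<1$. Whatever produces the curve, the task consists of independent bits. They are learned at Zipf times, the first $k$ of them suffice for error $k^{-\alpha+o(1)}$, and every polynomially better predictor contains almost all of them.

**Limitations.** The results are asymptotic and ignore factors $n^{o(1)}$, so they say nothing about power-law fits over a bounded range. The hypothesis concerns the optimal learner, and an efficient learner may have a smaller exponent. The facts depend on the prior and are built from hashes. We do not claim that they are interpretable or efficiently computable, or that each prediction uses only one of them. Properties (N) and (L) control the fraction of wrong facts rather than each individual fact. The threshold $\frac12$ is proved sharp only in expectation. Dependent data and unbounded label sets remain open.

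**Applications.** The discrete, manifold and spectral accounts of scaling laws need not compete. Whenever one of them yields an exponent in our sense, a description by facts exists as well. The bare existence of ordered discrete units with the Zipf exponents thus follows from the scaling law, and cannot distinguish these accounts. The additional empirical content of the quantization hypothesis is that the units are simple, sparsely used, or localized in a network.

## References

- [BAG26] M. Barkeshli, A. Alfarano, A. Gromov. On the origin of neural scaling laws: from random graphs to natural language. arXiv:2601.10684, 2026.
- [Bar85] A. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford, 1985.
- [BCP20] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- [BCS13] I. Benjamini, G. Cohen, I. Shinkar. Bi-Lipschitz bijection between the Boolean cube and the Hamming ball. arXiv:1310.2017, 2013.
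- [Dęb11] Ł. Dębowski. On the vocabulary of grammar-based codes and the logical consistency of texts. *IEEE Trans. Inf. Theory* 57, 2011.
- [Dęb18] Ł. Dębowski. Is natural language a perigraphic process? The theorem about facts and words revisited. *Entropy* 20, 2018.
- [Dęb25] Ł. Dębowski. From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis. arXiv:2512.13491, 2025.
- [DR98] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms* 13, 1998.
- [GK73] P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory* 2, 1973.
- [HH97] T. S. Han, M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory* 43, 1997.
- [HO97] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 1997.
- [Hut21] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
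- [ILL89] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- [JV24] H. J. Jeon, B. Van Roy. Information-theoretic foundations for neural scaling laws. arXiv:2407.01456, 2024.
- [KMH+20] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- [KO12] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
- [MLGT23] E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- [MM08] A. Montanari, E. Mossel. Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*, 2008.
- [Orn70] D. Ornstein. Bernoulli shifts with the same entropy are isomorphic. *Adv. Math.* 4, 1970.
- [RL09] M. Raginsky, S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. *NIPS*, 2009.
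- [SK22] U. Sharma, J. Kaplan. Scaling laws from the data manifold dimension. *JMLR* 23, 2022.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
- [ZB12] H. Zhou, J. Bruck. Linear transformations for randomness extraction. arXiv:1209.0732, 2012.

## A The Two-Part Code Bound

We prove Lemma 2. Put $L=\ln(|\mathcal Y|/\delta)\ge1$, $s=1/L$, and $u=h(y|x)/g^{(\delta)}(y|x)\le e^L$. Then
$$u^{1+s}\le1+(1+s)(u-1)+11(\sqrt u-1)^2 .$$
For $u\le4$, this follows from $u^s\le1+s(u-1)$ and $(u-1)^2\le9(\sqrt u-1)^2$. For $u>4$, it follows from $u^{1+s}\le eu\le4e(\sqrt u-1)^2$.

Take the mean with labels drawn from $g^{(\delta)}$, and use $d(h,g^{(\delta)})^2\le d(h,g)^2+2\delta$. This gives
$$\mathbb E_hu^s\le\exp\big(11(d(h,g)^2+2\delta)\big).$$
Jensen's inequality yields (a).

For (b), take $\delta=1/n$ and $g=g[V]$. By independence and Markov's inequality, except with probability $e^{-\ln^2n}$,
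$$\ln\frac{h(\mathcal D_n)}{g^{(1/n)}(\mathcal D_n)}\le L\big(11n\,d(h,g)^2+22+\ln^2n\big).$$
The claim for $Q$ follows from $Q\ge\omega(V)g^{(1/n)}(\mathcal D_n)$, which holds for any weights. For fixed weights $\mathbb E[Q/\xi]\le1$, so $R_n$ exceeds the regret of $Q$ by more than $\ln^2n$ with probability at most $e^{-\ln^2n}$. ∎

## B Stable Whitening

We prove Lemma 5. Arithmetic coding [HH97] produces exactly fair bits, but is unstable. A sparse hash is stable, but only approximately fair. We permute each block of the arithmetic code so that it nearly agrees with a sparse hash. The hashing estimate is a sparse version of the leftover hash lemma [ILL89]. Related stable maps for particular sources appear in [MM08, ZB12, BCS13].

**Arithmetic coding.** For each $t$, partition $[0,1)$ into intervals $I(b)$ of length $P(b)$, $b\in\{0,1\}^t$, in lexicographic order. Since there are no atoms, the intervals $I(B_{1:t})$ shrink to a uniform random point $U$. Its binary digits are independent and fair. We discard the null event that $U$ is dyadic or an endpoint of some $I(b)$.

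Fix a large level $\ell$, and write $N,s,k$ for $N_\ell,s_\ell,k_\ell$. Put
$$\Delta:=\ell^2,\qquad K:=s-k_{\ell-1}-\Delta\in[2^{\ell-3},2^{\ell+1}].$$
Split the first $k$ digits of $U$ as $(u,v)$, where $u$ has length $k_{\ell-1}$ and $v$ has length $K+2\Delta$. Block $\ell$ of $Z$ will be $\sigma_u(v)$, for permutations $\sigma_u$ chosen below. An initial finite segment of $Z$ is copied from $U$.

For any choice of permutations, $Z_{1:k}$ is a bijective function of the first $k$ digits of $U$. Hence $Z$ consists of independent fair bits.

**Leaves.** As in Tunstall coding, call a string $a$ of length at most $N$ a *leaf* if $J(a)\ge s$ and all its proper prefixes have $J<s$. At most $2^s$ strings of each length have $J<s$, so there are at most $2N2^s$ leaves. Leaves are prefix-free, so padding with zeros gives distinct vectors $\bar a\in\mathbb F_2^N$.

Let $\nu_u(\bar a)$ be the fraction of strings $v$ for which the dyadic interval with digits $(u,v)$ lies inside $I(a)$. The measure $\nu_u$ has total mass $|\nu_u|\le1$, and
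$$\nu_u(\bar a)\le2^{k_{\ell-1}-s}=2^{-K-\Delta}.\tag{9}$$

**Sparse hashing.** Let $A\in\mathbb F_2^{K\times N}$ have independent entries equal to $1$ with probability $p=\Delta^2/K\le\frac12$. A vector of weight $j$ lies in the kernel of $A$ with probability
$$\pi_j=2^{-K}\big(1+(1-2p)^j\big)^K .$$

- If $j\le K/\Delta$, the inequality $\frac12(1+e^{-2z})\le e^{-0.4\min\{z,1\}}$ gives $\pi_j\le e^{-0.4\Delta j}$. Thus $\sum_{j\le K/\Delta}\binom Nj\pi_j\le2$.
- If $j>K/\Delta$, then $2^K\pi_j-1\le\exp(Ke^{-2\Delta})-1\le2^{-\Delta}$.

Let $A\nu_u$ be the image measure, and put $D_u:=\sum_z\big|A\nu_u(z)-|\nu_u|2^{-K}\big|$. By Cauchy–Schwarz,
$$\mathbb E_AD_u^2\le\sum_{a,a'}\nu_u(\bar a)\nu_u(\bar a')\big(2^K\pi_{\mathrm{Ham}(\bar a,\bar a')}-1\big)\le3\cdot2^{-\Delta}.$$
Here the close pairs contribute at most $2\cdot2^{-\Delta}$ by (9), and the others at most $2^{-\Delta}$.

By Markov's inequality, with probability above $\frac12$ the average of $D_u$ over $u$ is at most $4\cdot2^{-\Delta/2}$. By Chernoff's bound, with probability at least $1-Ne^{-\Delta^2/3}$ every column of $A$ has weight at most $2\Delta^2$. Fix a matrix with both properties.

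**The permutations.** If the dyadic interval $(u,v)$ lies inside $I(a)$ for a leaf $a$, we request that $\sigma_u(v)$ begin with the $K$ bits $A\bar a$. A prefix $z$ is requested by a fraction $A\nu_u(z)$ of the strings $v$, and has room for a fraction $2^{-K}$. So an injection can grant all requests, except for a fraction
$$\sum_z\big(A\nu_u(z)-2^{-K}\big)_+\le D_u$$
of the strings $v$. Extend this injection arbitrarily to a permutation $\sigma_u$.

**The set $\Omega_\ell$.** Consider strings $b\in\{0,1\}^N$ with $2^{\ell+1}\le J(b)<\infty$. Each has a unique leaf $a(b)$ as a prefix, of length
$$T(b)=\#\{0\le t<N:J(b_{1:t})<s\}.$$
Put such a $b$ in $\Omega_\ell$ if it satisfies four conditions.

1. The interval $I(b)$ lies inside a dyadic interval of length $2^{-k}$, with digits $(u,v)$.
2. This dyadic interval lies inside both $I(a(b))$ and $I(b_{1:2^\ell})$.
3. The request of $(u,v)$ is granted.
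4. For all $t\le N$ and $c\in\{0,1\}^t$, we have $P(c)\le2^\Delta(2N)^{\mathrm{Ham}(c,b_{1:t})}P(b_{1:t})$.

We bound the probability that each condition is the first to fail.

1. In this case $I(b)$ has length at most $2^{-2^{\ell+1}}\le2^{-k-\Delta}$ and contains one of $2^k$ dyadic points in its interior. The probability is at most $2^{-\Delta}$.
2. In this case the dyadic interval contains one of at most $4N2^s+2^{2^\ell}$ endpoints in its interior. The probability is at most $(4N+1)2^{-\Delta}$.
3. By the choice of $A$, the probability is at most $4\cdot2^{-\Delta/2}$.
4. For each $t$, the probability is at most
$$\sum_{b,c\in\{0,1\}^t}P(c)\,2^{-\Delta}(2N)^{-\mathrm{Ham}(b,c)}=2^{-\Delta}\big(1+\tfrac1{2N}\big)^t\le2^{1-\Delta}.$$

Since $N\le4^\ell$, the total is at most $2^{-\Delta/3}$ for large $\ell$. This is (W1). Conditions 1 and 2 give (W2).

**Stability.** Let $b,b'\in\Omega_\ell$ have Hamming distance $j\ge1$. Applying condition 4 to both gives, for every $t$,
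$$|J(b_{1:t})-J(b'_{1:t})|\le\Delta+j\log_2(2N)\le2\Delta j .$$
An index counted by exactly one of $T(b)$ and $T(b')$ therefore satisfies $|J(b_{1:t})-s|\le2\Delta j$. So $|T(b)-T(b')|\le2\Delta j\,\Sigma$, where $\Sigma$ is the sum in the definition of $\Lambda_\ell(b)$.

The padded leaves of $b$ and $b'$ thus differ in at most $j+2\Delta j\Sigma$ places. Multiplication by $A$ increases this by a factor of at most $2\Delta^2$. By condition 3, the two products are the first $K$ bits of the two blocks, and only $2\Delta$ further bits remain. The blocks therefore differ in at most
$$2\Delta^2(j+2\Delta j\Sigma)+2\Delta\le4\Delta^3(1+\Sigma)\,j$$
places. This is (W3). ∎

## C Noisy Labels

We prove Theorem 7. Let $n_i$ be the number of occurrences of feature $i$ in $\mathcal D_n$, and let $K_n$ be the number of features with $n_i>0$.

**The exponent.** We have $\mathbb EK_n=\sum_i[1-(1-\theta_i)^n]\asymp n^{1-\beta}$ [Hut21]. The indicators $[\![n_i>0]\!]$ are negatively associated, so their sum obeys the usual Chernoff bounds [DR98]. Hence $K_n$ is within a factor $2$ of its mean, except with probability $e^{-\Omega(n^{1-\beta})}$. This settles the noiseless toy model.

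In the noisy model, a label sequence with $j$ ones at feature $i$ has mixture probability $[(n_i+1)\binom{n_i}j]^{-1}$ and true probability at most $\binom{n_i}j^{-1}$. So $R_n\le K_n\ln(n+1)$.

Given the features, $\mathbb Ee^{-R_n/2}$ is a product over the features seen. Each factor is the Hellinger affinity between the joint law of $\gamma_i$ and its labels and the product of their marginals. Discarding labels can only increase it, and for one label it equals $\varrho:=2\sqrt2/3<1$. By Markov's inequality, $R_n\ge K_n\ln(1/\varrho)$ except with conditional probability $\varrho^{K_n/2}$. So the exponent is $\beta$ and is strong.

**Gaussian observations.** We adapt the rotation argument of [KO12]. Write $\gamma_i=\Phi(a_i)$, where $\Phi$ is the normal distribution function and the $a_i$ are independent standard Gaussians. A label of feature $i$ is then the sign of $a_i$ plus fresh standard Gaussian noise.

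Condition on the features. For an integer $L\ge2$, put
$$\phi_i:=\arccos\frac{n_i}{n_i+1}\ge\sqrt{\frac2{n_i+1}},\qquad\psi_i:=\min\Big\{\phi_i,\frac\pi{2L}\Big\}.$$
Let $W_i$ be a Gaussian observation of $a_i$ with squared correlation $\cos\psi_i\ge n_i/(n_i+1)$. It is at least as informative as $n_i$ noisy copies of $a_i$. So the data, and hence the estimate, can be simulated from $W$.

Two conditionally independent copies of $a$ given $W$ have coordinatewise correlations $\cos\psi_i$. Let $\epsilon$ be the expected error fraction of the estimator. By the triangle inequality, the first $k$ facts of these two copies differ in an expected fraction at most $2\epsilon$, after averaging over the features.

**Rotation.** Let $a'$ be an independent copy of $a$, and put
$$a^{(j)}_i:=a_i\cos(j\psi_i)+a'_i\sin(j\psi_i),\qquad0\le j\le L.$$
Consecutive vectors have correlations $\cos\psi_i$. So the first $k$ facts of $a^{(0)}$ and $a^{(L)}$ differ in an expected fraction $\bar p\le2L\epsilon$.

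Given the features, the mutual information between these two vectors is
$$\sum_i\ln\frac1{\sin(L\psi_i)}\le\sum_i\ln_+\frac\pi{2L\phi_i}\le\frac12\sum_i\ln\Big(1+\frac{2n_i}{L^2}\Big).$$
By Jensen's inequality and comparison with an integral, its mean is at most $C_\alpha(n/L^2)^{1/(1+\alpha)}$. This is at most $k/8$ for $L=\lceil C'_\alpha\sqrt{n/k^{1+\alpha}}\rceil$, with a suitable constant $C'_\alpha\ge2$.

On the other hand, the facts are independent and fair. Fano's inequality therefore bounds the same information from below by $k(\ln2-H(\bar p))$, where $H$ is binary entropy in nats. Since $\ln2-H(\frac14)>\frac18$, we get $\bar p\ge\frac14$. Hence $\epsilon\ge1/(8L)\ge c_\alpha\sqrt{k^{1+\alpha}/n}$. ∎

## D List of Notation

| Symbol | Explanation |
|---|---|
| $[\![\cdot]\!]$, $\mathrm{Ham}$ | Indicator; Hamming distance |
| $h$, $w$, $\mathcal D_n$ | Task; prior; first $n$ examples |
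| $d$, $\mathsf{Err}$ | Hellinger distance; excess test log-loss |
| $\xi$, $R_n$ | Bayes learner; its regret |
| $\beta$, $\alpha$ | Learning-curve exponent; $\alpha=\beta/(1-\beta)$ |
| $\theta_i$ | Zipf probability proportional to $i^{-(1+\alpha)}$ |
| $Z_i$, $\hat Z^n_i$, $\Pi_k$ | Facts; their estimates; probes |
| $\lambda$ | Subpolynomial slack in (2) |
| $B$, $B^\ell$ | Redundant code; its first $N_\ell$ bits |
| $P(b)$, $J(b)$ | Probability of prefix $b$; its information in bits |
| $k_\ell$, $\Omega_\ell$, $\Lambda_\ell$ | End of block $\ell$; well-behaved strings; stretch bound |
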